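# A Short Proof of the Risk Bound for Hypotheses Selected from On-Line Ensembles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A simpler proof is given of the theorem of Cesa-Bianchi, Conconi, and Gentile on selecting a low-risk hypothesis among those produced by an on-line learner. If the sample is revealed in advance and only its order is kept secret, then the empirical risk used for selection is exactly the conditional mean of the learner's next loss. This removes the oracle inequality on which the original proof is built. What remains is two applications of the Hoeffding–Azuma inequality and the fact that a minimum is at most an average. With the same assumptions and the same selection rule, the constant in the bound drops from 6 to 3, and the failure probability from $\delta$ to $\delta/(n+1)$.**

***Index Terms*—Martingales, model selection, on-line learning, risk bounds, sampling without replacement.**

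## I. Introduction

A learner receives $n$ *examples* $Z_t=(X_t,Y_t)$, drawn independently from an unknown distribution on $\mathcal X\times\mathcal Y$, and has to produce a *hypothesis* $h:\mathcal X\to\mathcal D$. Its predictions are scored by a *loss function* $\ell:\mathcal D\times\mathcal Y\to[0,1]$, which need not be convex. For $z=(x,y)$ we abbreviate $\ell(h(x),y)$ to $\ell(h,z)$. The *risk* of $h$ is $\mathtt{risk}(h)=\mathbb E\,\ell(h,Z)$, where $Z$ is a fresh example. All functions are assumed measurable.

An *on-line* learner reads the sample $Z^n=(Z_1,\dots,Z_n)$ in order. Along the way it produces an *ensemble* $H_0,\dots,H_{n-1}$ of hypotheses, where $H_t$ is an arbitrary function of $Z_1,\dots,Z_t$. For $0\le s<n$, its average loss after the first $s$ examples is

$$M_{s,n}=\frac1{n-s}\sum_{t=s}^{n-1}\ell(H_t,Z_{t+1}),$$

and we write $M_n=M_{0,n}$.

Cesa-Bianchi, Conconi, and Gentile [1] test each $H_t$ on the examples it has not seen, add a penalty reflecting how few these are, and keep the hypothesis $\widehat H$ with the best score. Their main result, in its stronger form [1, Theorem 5], is that for $0<\delta\le1$

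$$\mathbb P\left(\mathtt{risk}(\widehat H)\ge\min_{0\le s<n}\left(M_{s,n}+6\sqrt{\frac1{n-s}\ln\frac{2(n+1)}\delta}\right)\right)\le\delta.\tag{1}$$

Keeping only the term $s=0$ gives [1, Theorem 4].

Earlier conversions of on-line learners either set aside a validation sample, as in Littlestone [2], or randomize over the ensemble, as in Blum, Kalai, and Langford [3]. The proof of (1) combines a martingale bound on the average risk of the ensemble [1, Proposition 1] with an oracle inequality comparing $\widehat H$ to every member of the ensemble [1, Lemma 3]. Later work sharpened the deviation bounds [4], [5] and carried the same plan over to pairwise losses [6]. We know of no earlier proof of (1) that avoids the passage through the true risks of the hypotheses that were not selected.

In this paper we compare the test scores directly with the on-line losses (Section II). The comparison rests on a familiar fact: under sampling without replacement, the next draw is uniform over the items that remain. This fact underlies the martingale of Serfling [7]. Shamir [8] uses it, in expectation, to relate the next loss of an on-line algorithm to its average loss on the remaining data. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [9] use a time-reversed counterpart to bound on-line losses by leave-one-out errors. Our contribution is the observation that the scores of [1] are conditional means of this kind, so that no oracle inequality is needed. The resulting argument also adapts easily to learners with small loss (Section III).

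## II. Risk Analysis for the Selected Hypothesis

Fix $0<\delta\le1$ and let $\lambda=\ln\bigl(2n(n+1)/\delta\bigr)$. For $0\le t<n$, the next loss, the empirical risk, and the penalty of $H_t$ are

$$L_t=\ell(H_t,Z_{t+1}),\qquad R_t=\frac1{n-t}\sum_{i=t+1}^n\ell(H_t,Z_i),\qquad c_t=\sqrt{\frac{\lambda}{2(n-t)}}.$$

The selected hypothesis is $\widehat H=H_T$, where $T$ is any minimizer of $R_t+c_t$ over $0\le t<n$. This is the hypothesis appearing in (1), since $c_t$ is the penalty denoted by $c_{\delta/2}(n-t)$ in [1].

For any sequence $a_0,\dots,a_{n-1}$, write

$$\overline a_s=\frac1{n-s}\sum_{t=s}^{n-1}a_t.$$

Thus $\overline L_s=M_{s,n}$. As in [1], the estimate $\sum_{k=1}^m k^{-1/2}\le2\sqrt m$ gives $\overline c_s\le2c_s$.

The only outside result we need is the Hoeffding–Azuma inequality [10], [11], in the following standard form (its derivation is recalled in the Appendix). Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ be $\sigma$-fields. For $1\le i\le m$, let $W_i\in[0,1]$ be $\mathcal F_i$-measurable, and let $\mu_i=\mathbb E[W_i\mid\mathcal F_{i-1}]$. Then

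$$\mathbb P\left(\frac1m\sum_{i=1}^m\mu_i\ge\frac1m\sum_{i=1}^mW_i+\sqrt{\frac\lambda{2m}}\right)\le e^{-\lambda}.\tag{2}$$

### A. The Empirical Risk as a Conditional Mean

We generate the sample in two stages. First, fill an urn with $n$ independent examples $U_1,\dots,U_n$. Then draw them out in random order: $Z_i=U_{\pi(i)}$, where $\pi$ is a uniform permutation independent of the urn. The $Z_i$ are independent and have the right distribution, so no generality is lost. Let

$$\mathcal G_t=\sigma\bigl(U_1,\dots,U_n,\pi(1),\dots,\pi(t)\bigr),\qquad 0\le t\le n,$$

and note that $L_t$ is $\mathcal G_{t+1}$-measurable.

*Lemma 1:* For $0\le t<n$, we have $\mathbb E[L_t\mid\mathcal G_t]=R_t$.

*Proof:* Given $\mathcal G_t$, the hypothesis $H_t$ is fixed, and $Z_{t+1}$ is uniform over the $n-t$ examples left in the urn, counted with multiplicity. The average loss of $H_t$ on those examples is $R_t$, whatever the order in which they are later drawn. □

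### B. The Risk Bound

The next theorem contains (1), and hence Theorems 4 and 5 of [1].

*Theorem 2:* For every on-line learner, every loss with values in $[0,1]$, and every $0<\delta\le1$,

$$\mathbb P\left(\mathtt{risk}(\widehat H)\ge\min_{0\le s<n}\left(M_{s,n}+3\sqrt{\frac1{n-s}\ln\frac{2(n+1)}\delta}\right)\right)\le\frac{\delta}{n+1}.$$

*Proof:* Fix $0\le s<n$. Given $Z_1,\dots,Z_s$ alone, the $n-s$ losses averaged in $R_s$ are independent with mean $\mathtt{risk}(H_s)$. Along $\mathcal G_s\subseteq\dots\subseteq\mathcal G_n$, the $n-s$ losses $L_s,\dots,L_{n-1}$ have conditional means $R_s,\dots,R_{n-1}$, by Lemma 1. Applying (2) to these two sequences shows that each of

$$\mathtt{risk}(H_s)<R_s+c_s,\qquad\qquad \overline R_s<M_{s,n}+c_s\tag{3}$$

fails with probability at most $e^{-\lambda}$. So, outside an event of probability at most $2ne^{-\lambda}=\delta/(n+1)$, both hold for all $s$. Since a minimum is at most an average, we then have, for all $s$,

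$$\mathtt{risk}(\widehat H)<R_T+c_T\le\overline R_s+\overline c_s<M_{s,n}+3c_s.\tag{4}$$

The claim follows because $\lambda/2\le\ln\bigl(2(n+1)/\delta\bigr)$. □

To separate what is gained from mere economy of writing, let us compress the proof in [1] in the same notation. Put $r_t=\mathtt{risk}(H_t)$. That proof needs three families of deviation bounds:

$$r_t<R_t+c_t,\qquad R_t<r_t+c_t,\qquad \overline r_s<M_{s,n}+c_s.$$

The first two make up its oracle inequality, and the third is its bound on the average risk. Together they give

$$\mathtt{risk}(\widehat H)<R_T+c_T<\min_t\,(r_t+2c_t)\le\overline r_s+2\overline c_s<M_{s,n}+5c_s.$$

This chain goes from a true risk to empirical risks, back to true risks, and only then to on-line losses. Lemma 1 removes the return trip. In (4) no individual $R_t$ has to be bounded from above, the average risk of the ensemble never appears, and the average penalty is paid once instead of twice.

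## III. Applications

Any pointwise bound on $M_n$ can be inserted into Theorem 2. In particular, the kernel Perceptron bounds [1, Theorems 6 and 7] are derived from (1) in this way, so their constant 6 becomes 3 with no change to the algorithms.

The proof itself can also be reused. For learners with small loss, Cesa-Bianchi and Gentile [4] select a hypothesis whose risk, at a fixed confidence level, is at most

$$M_n+O\left(\sqrt{\frac{M_n\ln n}{n}}+\frac{(\ln n)^2}{n}\right).$$

Running (4) on the square-root scale gives a selection rule for which $(\ln n)^2$ is replaced by $\ln n$. We only have to exchange (2) for the following inequality. It is proved in the Appendix by the usual exponential-moment method (see, e.g., [5]).

*Lemma 3:* In the setting of (2), if $\lambda\ge1$, then

$$\mathbb P\left(\sqrt{\frac1m\sum_{i=1}^m\mu_i}\ge\sqrt{\frac1m\sum_{i=1}^mW_i}+\frac32\sqrt{\frac\lambda m}\right)\le me^{-\lambda}.$$

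*Theorem 4:* Under the assumptions of Theorem 2, let $\lambda=\ln\bigl(2n(n+1)/\delta\bigr)$ and $b_t=\frac32\sqrt{\lambda/(n-t)}$. Let $\widetilde H=H_S$, where $S$ minimizes $\sqrt{R_t}+b_t$ over $0\le t<n$. Then, with probability at least $1-\delta/2$,

$$\mathtt{risk}(\widetilde H)<\min_{0\le s<n}\left(M_{s,n}+9\sqrt{\frac{\lambda M_{s,n}}{n-s}}+\frac{81\lambda}{4(n-s)}\right).$$

*Proof:* Since $\lambda\ge\ln4>1$, Lemma 3 applies to the two sequences used for (3). Outside an event of probability at most $2\sum_{m=1}^nme^{-\lambda}=\delta/2$, it gives, for all $s$,

$$\sqrt{\mathtt{risk}(H_s)}<\sqrt{R_s}+b_s,\qquad\sqrt{\overline R_s}<\sqrt{M_{s,n}}+b_s.$$

Bounding the minimum by an average, and using the concavity of the square root together with $\overline b_s\le2b_s$, we get

$$\sqrt{\mathtt{risk}(\widetilde H)}<\sqrt{R_S}+b_S\le\sqrt{\overline R_s}+\overline b_s<\sqrt{M_{s,n}}+3b_s.$$

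Squaring gives the claim. □

## IV. Conclusion and Open Problems

The empirical risk of $H_t$ on the examples it has not seen plays two roles. Given the past, it is a sample mean whose expectation is the risk of $H_t$. Given the past and the contents of the urn, it is itself the expectation of the next on-line loss. One deviation bound for each role proves the main theorem of [1].

We do not know the best constant in Theorem 2. The question raised in [1] about stationary sources is also not settled here. The second inequality in (3) holds for any fixed data presented in uniformly random order, and hence for any exchangeable source, but stationarity alone does not give Lemma 1.

## Appendix
## Proofs of the Deviation Inequalities

Write $A=\sum_{i=1}^m\mu_i$ and $B=\sum_{i=1}^mW_i$.

*Derivation of (2):* Hoeffding's lemma [10] states that $\mathbb E\,e^{\eta(\mathbb EW-W)}\le e^{\eta^2/8}$ for every random variable $W\in[0,1]$ and every real $\eta$. Applying it conditionally on $\mathcal F_{m-1},\dots,\mathcal F_0$ in turn gives $\mathbb E\,e^{\eta(A-B)}\le e^{m\eta^2/8}$. For $\varepsilon>0$, Markov's inequality with $\eta=4\varepsilon$ yields $\mathbb P(A-B\ge m\varepsilon)\le e^{-2m\varepsilon^2}$. Take $\varepsilon=\sqrt{\lambda/(2m)}$. □

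*Proof of Lemma 3:* Let $\eta>0$. From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and from $W_i^2\le W_i$, we obtain

$$\mathbb E\bigl[e^{-\eta W_i}\mid\mathcal F_{i-1}\bigr]\le1-(\eta-\eta^2/2)\mu_i\le e^{-(\eta-\eta^2/2)\mu_i}.$$

Successive conditioning gives $\mathbb E\exp\bigl(\eta(A-B)-\eta^2A/2\bigr)\le1$. Apply Markov's inequality with $\eta=1,1/2,\dots,1/m$. With probability at least $1-me^{-\lambda}$,

$$A-B<\frac A{2k}+k\lambda\qquad\text{for all }k=1,\dots,m.\tag{5}$$

It suffices to show that (5) implies $\sqrt A-\sqrt B<\frac32\sqrt\lambda$. This is clear if $A<\lambda$ or $A\le B$. Otherwise, take $k=\lfloor\sqrt{A/\lambda}\rfloor$, which lies in $\{1,\dots,m\}$ because $1\le\lambda\le A\le m$. Then $x=\sqrt{A/\lambda}\,/k$ lies in $[1,2]$, and (5) gives

$$\sqrt A-\sqrt B\le\frac{A-B}{\sqrt A}<\left(\frac x2+\frac1x\right)\sqrt\lambda\le\frac32\sqrt\lambda.\qquad\square$$
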